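\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\B}[1]{\bm{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cd}{c_{\mathrm d}}
\newcommand{\Gd}{\bm\Gamma_{\mathrm d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sat}{sat}

\title{Synchronization in Undirected Networks of $\sigma$-QUAD Systems via
Discontinuous Coupling: A Halved Threshold and a Worst-Case Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

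\begin{document}
\maketitle

\begin{abstract}
Identical piecewise-smooth agents can be synchronized by combining a diffusive
coupling layer with a discontinuous one. For $\sigma$-QUAD$(\B P,\B Q,\B M)$
agents on connected undirected graphs, Coraggio, DeLellis and di Bernardo found
sufficient values of the two gains. We show that, under their hypotheses, half
of their discontinuous gain suffices, and that any larger gain gives convergence
in finite time. We then prove a converse. If either $\B M$ or $\B P\Gd$ is
diagonal, where $\Gd$ is the inner coupling matrix of the discontinuous layer,
our two thresholds are exact for the class. Below either of them, whatever the
other gain, some agent in the class fails to synchronize from an open set of
initial states. This decides every pair of gains except the one at which both
are critical. If, in addition, the symmetric part of $\B Q$ has a positive
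eigenvalue, a single agent is a counterexample for all these networks and all
subcritical gains. When neither matrix is diagonal, we give an upper and a lower
bound, and show that the minimum density of the graph no longer determines the
exact threshold.
\end{abstract}

%======================================================================
\section{Introduction}

Relays, dry friction and switching power electronics lead to agents whose vector
fields jump. Networks of such \emph{piecewise-smooth} (PWS) systems are harder
to synchronize than smooth ones. Two agents on opposite sides of a switching
surface can move apart at a speed that stays finite however close they are,
while a linear coupling force vanishes with their distance. The QUAD condition,
on which much of the global theory rests \cite{quad}, excludes this behaviour.

Several approaches to this difficulty are available. Bounded synchronization
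under diffusive coupling was established in \cite{bounded}, and local stability
of synchronous periodic orbits was studied through master stability functions in
\cite{coombes,dieci}. A coupling based on the sign of the state differences,
familiar from finite-time consensus \cite{cortes}, was proposed for PWS networks
in \cite{letter}. Coraggio, DeLellis and di Bernardo \cite{source} proved that,
together with diffusion, it globally synchronizes all agents with the
\emph{$\sigma$-QUAD property}. Their bound on the discontinuous gain is
inversely proportional to the \emph{minimum density} of the graph, a rescaled
sparsest cut. They extended the result to heterogeneous agents in \cite{hetero},
with no reduction of the part of the bound that is due to the jumps
\cite[Remark 10]{hetero}. Both papers give sufficient conditions only, and
describe them as conservative.

Exact conditions are known for agents with simpler dynamics. Cut conditions
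govern the cohesion of scalar agents with constant drifts and saturating
interactions \cite{desmet}, and the exactness of total variation penalties in
distributed optimization \cite{tv}. Li, Wang and Li \cite{li} characterized
consensus of disturbed scalar integrators under the sign protocol, on arbitrary
weighted digraphs. In these problems each node has its own drift, cost or
disturbance. Here all nodes share one vector field, their states are vectors,
and two layers with different graphs and inner coupling matrices act at once. We
know of no converse theorem in this setting.

The aim of this paper is to find which gains are really needed to synchronize
every $\sigma$-QUAD$(\B P,\B Q,\B M)$ agent on undirected graphs. Our
contributions are the following.
\begin{enumerate}
\item We reduce the discontinuous threshold of \cite{source} by a factor of at
least two, with no additional hypothesis. Above the new threshold convergence
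takes finite time, and our bound on this time is attained in an example. Weighted
graphs and singular inner coupling matrices are allowed.
\item We prove necessary conditions, which match the sufficient ones when $\B M$
or $\B P\Gd$ is diagonal ($\Gd$ is the inner coupling matrix of the
discontinuous layer). Under the hypotheses of \cite{source}, the gains that work
for the whole class then form an explicit quadrant, possibly without its corner.
\item When the symmetric part of $\B Q$ has a positive eigenvalue, we construct
one agent, depending only on $(\B P,\B Q,\B M)$, that fails to synchronize on
every network violating the necessary conditions.
\end{enumerate}

The first item combines two known tools: writing a Lyapunov function as a sum
over all pairs of nodes, as in \cite{belykh}, and the level-set formula that
relates cuts to total variation \cite{llr,tv}. For agents that are a QUAD field
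plus a bounded term, the factor two can also be obtained by centring that term
and arguing as in \cite{hetero}; we need no such splitting. Most of the work lies
in the second and third items.

%======================================================================
\section{Notation and description of the problem}

\subsection{Notation}

The function $\sign$ acts entrywise, with $\sign(0)=0$. We write $\norm{\cdot}$
for the Euclidean norm, $\B i_k$ for the $k$-th canonical basis vector, $\B 1$
for the vector of ones, and $\otimes$ for the Kronecker product. For a square
matrix, $\sym\B A\triangleq(\B A+\B A\T)/2$. For a non-constant vector $\B y$,
$\gap(\B y)$ is the smallest positive difference between two of its entries. The
stack of $\B x_1,\dots,\B x_N$ is $\bar{\B x}$, and
$\B x_{ij}\triangleq\B x_i-\B x_j$; the same conventions apply to other vectors
attached to the nodes.

\subsection{Problem description}

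We study $N\ge2$ agents with states $\B x_i\in\RR^n$ and dynamics
\begin{equation}\label{eq:network}
\dot{\B x}_i=\B f(\B x_i;t)
+c\sum_{j=1}^N a_{ij}\B\Gamma(\B x_j-\B x_i)
+\cd\sum_{j=1}^N a^{\mathrm d}_{ij}\Gd\sign(\B x_j-\B x_i).
\end{equation}
Here $c,\cd\ge0$ are the gains, $\B\Gamma,\Gd\in\RR^{n\times n}$ are the inner
coupling matrices, and $\B f$ is measurable and locally bounded. The symmetric
nonnegative weights $a_{ij}$ and $a^{\mathrm d}_{ij}$ define undirected graphs
$\C G$ and $\C G_{\mathrm d}$. \emph{Throughout, $\C G_{\mathrm d}$ is
connected.} The Laplacian $\B L$ of $\C G$ has eigenvalues
$0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$.

Let $\B X(\bar{\B x};t)$ be the stack of the right-hand sides of
\eqref{eq:network}. Solutions are Filippov solutions of
$\dot{\bar{\B x}}=\B X(\bar{\B x};t)$. They exist locally from every initial
state \cite[\S7]{filippov} and need not be unique. For the agents considered
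below they are defined for all $t\ge0$ (Section~\ref{sec:prelim}).

\begin{defn}[Synchronization]
Network \eqref{eq:network} is \emph{globally synchronized} if
$\B x_{ij}(t)\to\B 0$ for all $i,j$ along every solution. A
\emph{desynchronizing set} is a compact subset of $\RR^{nN}$ that has nonempty
interior, contains no point with $\B x_1=\dots=\B x_N$, and is left by no
solution.
\end{defn}

No solution starting in a desynchronizing set synchronizes.

%======================================================================
\section{Mathematical preliminaries}

For $\B A\in\RR^{n\times n}$, let $\mu_2(\B A)$ and $\mu_2^-(\B A)$ be the
largest and smallest eigenvalues of $\sym\B A$. We also set
\[
\ell_k^\pm(\B A)\triangleq A_{kk}\pm\sum_{l\ne k}|A_{kl}|,\qquad
\mu_\infty(\B A)\triangleq\max_k\ell_k^+(\B A),\qquad
\mu_\infty^-(\B A)\triangleq\min_k\ell_k^-(\B A),
\]
and $h_{\B A}(\B\xi)\triangleq\B\xi\T\B A\sign(\B\xi)$.

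\subsection{$\sigma$-QUAD property}

\begin{defn}[$\sigma$-QUAD \cite{source}]
Let $\B P,\B Q,\B M\in\RR^{n\times n}$, with $\B P$ symmetric and positive
definite. A field $\B f$ is $\sigma$-QUAD$(\B P,\B Q,\B M)$ if, for all
$\B\xi_1,\B\xi_2,t$, and with $\B\Delta=\B\xi_1-\B\xi_2$,
\begin{equation}\label{eq:squad}
\B\Delta\T\B P[\B f(\B\xi_1;t)-\B f(\B\xi_2;t)]
\le\B\Delta\T\B Q\B\Delta+h_{\B M}(\B\Delta).
\end{equation}
We denote the class of these fields by $\C F(\B P,\B Q,\B M)$, or just $\C F$.
\end{defn}

\begin{lem}\label{lem:nonempty}
The following are equivalent: $\C F\ne\emptyset$; $h_{\B M}\ge0$ on $\RR^n$;
$\mu_\infty^-(\B M)\ge0$.
\end{lem}

The proof is in Section~\ref{sec:prelim}. \emph{From now on we assume
$\mu_\infty^-(\B M)\ge0$}, which therefore excludes no agent. The usual way to
verify \eqref{eq:squad}, by splitting $\B f$ into a QUAD part and a bounded part
\cite[Lemma 3]{source}, always produces a diagonal $\B M$.

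\subsection{Network notation and definitions}

The synchronization errors are $\B e_i\triangleq\B x_i-\frac1N\sum_j\B x_j$, and
$\B e^k\in\RR^N$ collects their $k$-th entries. We measure them by
$E\triangleq(\sum_i\B e_i\T\B P\B e_i)^{1/2}$.

A \emph{cut} is specified by a nonempty proper subset $\C S$ of the vertices. We
write $N_1=|\C S|$, $N_2=N-N_1$ and
$b(\C S)\triangleq\sum_{i\in\C S,\,j\notin\C S}a^{\mathrm d}_{ij}$. The
\emph{centred indicator} $\B\chi_{\C S}\in\RR^N$ equals $N_2/N$ on $\C S$ and
$-N_1/N$ elsewhere, so that $\norm{\B\chi_{\C S}}^2=N_1N_2/N$.

\begin{defn}[Minimum density \cite{source}]
The \emph{minimum density} of $\C G_{\mathrm d}$ is
\[
\delta\triangleq\frac N2\min_{\C S}\frac{b(\C S)}{N_1N_2}>0 .
\]
A minimizer is a \emph{sparsest cut}. We fix one and call its centred indicator
$\B\chi$.
\end{defn}

%======================================================================
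\section{Convergence results}\label{sec:results}

We first recall \cite[Theorem 6]{source}. Assume that the graphs are unweighted
and that
\begin{equation}\label{eq:H}
\C G\text{ is connected},\qquad \mu_2^-(\B P\B\Gamma)>0,\qquad
\mu_\infty^-(\B P\Gd)>0 .
\end{equation}
Then the network is globally synchronized for every $\B f\in\C F$ if
\begin{equation}\label{eq:old}
c>c^*\triangleq\frac{\mu_2(\B Q)}{\lambda_2\,\mu_2^-(\B P\B\Gamma)},\qquad
\cd\ge\cd^*\triangleq\frac{\mu_\infty(\B M)}{\delta\,\mu_\infty^-(\B P\Gd)} .
\end{equation}

Our two theorems do not assume \eqref{eq:H}. They involve one margin for each
layer:
\begin{align}
\alpha&\triangleq\min_{2\le i\le N}
\mu_2^-\big(\B P^{-1/2}(c\lambda_i\B P\B\Gamma-\B Q)\B P^{-1/2}\big),
\label{eq:alpha}\\
\beta&\triangleq\sqrt{\frac{N-1}{N}}\;\min_{1\le k\le n}
\frac{2\delta\cd\,\ell_k^-(\B P\Gd)-\ell_k^+(\B M)}{\sqrt{P_{kk}}} .
\label{eq:beta}
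\end{align}

\begin{thm}[Sufficient conditions]\label{thm:suff}
Let $\B f\in\C F(\B P,\B Q,\B M)$ and $\beta\ge0$. Every solution of
\eqref{eq:network} satisfies
\begin{equation}\label{eq:decay}
\dot E\le-\alpha E-\beta\qquad\text{for almost all $t$ with }E(t)>0,
\end{equation}
and $E$ stays at zero once it vanishes. In particular:
\begin{enumerate}[(a)]
\item if $\alpha>0$, the network is globally synchronized and
$E(t)\le e^{-\alpha t}E(0)$;
\item if $\alpha\ge0$ and $\beta>0$, then $E(t)=0$ for all
\begin{equation}\label{eq:time}
t\ge\frac1\alpha\ln\Big(1+\frac{\alpha E(0)}{\beta}\Big),
\end{equation}
where the bound is read as $E(0)/\beta$ when $\alpha=0$;
\item if $\alpha<0<\beta$, the conclusion of (b) holds whenever
$E(0)<\beta/|\alpha|$.
\end{enumerate}
\end{thm}

\begin{thm}[Necessary conditions]\label{thm:nec}
Fix $\B P,\B Q,\B M$. Call a choice of $N$, $\C G$, $\C G_{\mathrm d}$,
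$\B\Gamma$, $\Gd$, $c$, $\cd$ \emph{subcritical} if
\begin{equation}\label{eq:sub}
\alpha<0\qquad\text{or}\qquad\mu_\infty^-(2\delta\cd\B P\Gd-\B M)<0 .
\end{equation}
\begin{enumerate}[(a)]
\item For every subcritical choice there is an autonomous, globally Lipschitz,
piecewise-affine $\B f\in\C F(\B P,\B Q,\B M)$ for which \eqref{eq:network} has
a desynchronizing set.
\item If $\mu_2(\B Q)>0$, there is a single autonomous, locally Lipschitz, PWS
field $\B f_\star\in\C F(\B P,\B Q,\B M)$ for which \eqref{eq:network} has a
desynchronizing set for every subcritical choice.
\end{enumerate}
\end{thm}

The proofs are given in Section~\ref{sec:proofs}. If $\B M$ or $\B P\Gd$ is
diagonal, then
\[
\ell_k^-(2\delta\cd\B P\Gd-\B M)=2\delta\cd\,\ell_k^-(\B P\Gd)-\ell_k^+(\B M),
\]
so \eqref{eq:sub} reads ``$\alpha<0$ or $\beta<0$''. In this case the conditions
$\alpha\ge0$ and $\beta\ge0$ are necessary for all agents in $\C F$ to
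synchronize, and they are sufficient unless $\alpha=\beta=0$. Under
\eqref{eq:H}, $\alpha$ has the sign of $c-c^\circ$ and $\beta$ has the sign of
$\cd-\cd^\circ$, where
\begin{equation}\label{eq:new}
c^\circ\triangleq\frac1{\lambda_2}\max_{\B z\ne\B 0}
\frac{\B z\T\B Q\B z}{\B z\T\B P\B\Gamma\B z},\qquad
\cd^\circ\triangleq\frac1{2\delta}\max_k
\frac{\ell_k^+(\B M)}{\ell_k^-(\B P\Gd)} .
\end{equation}
This gives the following description of the admissible gains.

\begin{cor}[Exact thresholds]\label{cor:exact}
Assume \eqref{eq:H}.
\begin{enumerate}[(a)]
\item If $c\ge c^\circ$, $\cd\ge\cd^\circ$ and
$(c,\cd)\ne(c^\circ,\cd^\circ)$, the network is globally synchronized for every
$\B f\in\C F$. Convergence takes finite time if $\cd>\cd^\circ$.
\item Let $\B M$ or $\B P\Gd$ be diagonal. If $c<c^\circ$ or $\cd<\cd^\circ$,
the network has a desynchronizing set for some $\B f\in\C F$. If
$\mu_2(\B Q)>0$, one can always take $\B f=\B f_\star$.
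\end{enumerate}
\end{cor}

Every $c\ge0$ with $c>c^*$ satisfies $c>c^\circ$, and $\cd^\circ\le\cd^*/2$.
Hence part (a) contains \eqref{eq:old} with $\cd^*$ halved. For $\B M=m\B I$ we
have $\cd^\circ=\cd^*/2$, so by part (b) the factor $1/2$ cannot be improved on
any graph. Part (b) also shows that, in the worst case, raising one gain never
compensates for a shortfall in the other. A particular agent in $\C F$ may of
course synchronize with smaller gains.

\begin{rem}[Diagonal dominance]
If $\cd>0$ and $\mu_\infty^-(\B P\Gd)<0$, then \eqref{eq:sub} holds, by
Lemma~\ref{lem:forms}(i)--(ii) below and because $h_{\B M}\ge0$. Thus weak row
dominance of $\B P\Gd$ is necessary, and positive definiteness cannot replace
it. With $\B M=\B 0$, we see that a discontinuous layer lacking this property
can destroy the synchronization that diffusion alone would guarantee.
\end{rem}

\begin{rem}[The corner]
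We do not classify the point $(c^\circ,\cd^\circ)$, where both outcomes occur.
Synchronization fails there in Section~\ref{sec:scalar}. It holds there for
$\B P=\B\Gamma=\Gd=\B I_2$, $\B Q=\diag(1,0)$ and $\B M=\diag(0,1)$, since the
estimates of Section~\ref{sec:proofsuff} then give
$\frac{\mathrm d}{\mathrm dt}\frac{E^2}{2}
\le-\norm{\B e^2}^2-\sqrt{(N-1)/N}\,\norm{\B e^1}$.
\end{rem}

%======================================================================
\section{Examples}

\subsection{Synchronizing relay systems with less effort}

The example in \cite[Section 5.1]{source} has $N=30$ agents with
$\B f(\B\xi)=\B A\B\xi-[1\ \ {-2}\ \ 1]\T\sign(\xi_1)$ and $\B\Gamma=\B I$. An
increment of $\sign(\xi_1)$ has modulus at most $2$, and its product with
$\Delta_1$ is nonnegative. So \eqref{eq:squad} holds with $\B P=\B I$,
$\B Q=\B A$ and $\B M=\diag(0,4,2)$.\footnote{The matrix $\B M$ printed in
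\cite{source} has $\mu_\infty^-(\B M)<0$, which Lemma~\ref{lem:nonempty} rules
out. Ours has the same $\mu_\infty$, so the value of $\cd^*$ is unaffected.} The
sparsest cut reported there has $N_1=17$, $N_2=13$ and $b=19$, whence
$\delta=285/221$.

Let $c\lambda_2>\mu_2(\B A)$. With $\Gd=\B I$, the sufficient gain drops from
$\cd^*\approx3.102$ to $\cd^\circ=442/285\approx1.551$. By
Theorem~\ref{thm:suff}(a), the same gain also works with $\Gd=\diag(0,1,1/2)$, a
singular matrix that \eqref{eq:H} excludes.

\subsection{Attaining the thresholds and the settling time}\label{sec:scalar}

In a simple case, an ideal relay is already a worst agent. Let $n=1$,
$P=\Gamma=\Gamma_{\mathrm d}=1$, $Q=q\ge0$ and $M=m>0$. Let $\C G$ be complete
with unit weights, so that $c^\circ=q/N$ and $\cd^\circ=m/(2\delta)$. With
$N_1,N_2$ the sizes of the two sides of the sparsest cut of $\C G_{\mathrm d}$,
take
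\[
f(\xi)=q\xi+\frac m2\Big(\sign(\xi)+\frac{N_2-N_1}{N}\Big).
\]
For $s>0$, $f$ is smooth near $s\chi_i$ and $f(s\chi_i)=(qs+m)\chi_i$. The
Filippov set of the discontinuous coupling is $-\cd$ times the subdifferential of
the convex function $J$ of Section~\ref{sec:cuts}. By Lemma~\ref{lem:cuts}(ii),
this subdifferential contains $2\delta\B\chi$ at $s\B\chi$. Hence
$\bar{\B x}=s(t)\B\chi$ is a solution as long as $s>0$ and
\[
\dot s=(q-cN)s+m-2\delta\cd .
\]
If $c<c^\circ$, or $\cd<\cd^\circ$, or both gains are critical, some such
solution stays away from zero. If $\C G_{\mathrm d}$ is a star with unit
weights, a sparsest cut isolates one leaf and $E=s\sqrt{(N-1)/N}$. Then
\eqref{eq:decay} is an equality and the time in \eqref{eq:time} is attained.

\subsection{Beyond the diagonal case}

We show that the diagonality assumption in Corollary~\ref{cor:exact}(b) cannot
be dropped, and that without it no formula depending on $\C G_{\mathrm d}$ only
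through $\delta$ is exact. Let $N=n=3$, $\B P=\B\Gamma=\B I$, $\B Q=\B 0$,
$c=c^\circ=0$, $0<\epsilon<1/4$, and
\[
\B M=\Gd=\begin{bmatrix}1&0&\epsilon-1\\0&1&1-\epsilon\\0&0&1\end{bmatrix}.
\]
The triangle with weights $1/2$ and the path $1$--$2$--$3$ with unit weights
both have $\delta=3/4$. On the triangle, the term $W_2$ in \eqref{eq:W} below
equals $(\cd/2-1/3)\sum_{i<j}h_{\B M}(\B x_{ij})$, and
$h_{\B M}(\B\xi)\ge\epsilon\norm{\B\xi}$. So every $\B f\in\C F$ synchronizes if
$\cd>2/3$, and this value is exact by Theorem~\ref{thm:nec}.

On the path, no $\cd\le1/(6\epsilon)$ works. Let $\sat$ be the saturation to
$[-1,1]$, let $S(\B\xi)=\sat\xi_1+\sat\xi_2$, and take
\[
\B f(\B\xi)=\cd\begin{bmatrix}
\epsilon-3\xi_3+3\epsilon(S(\B\xi)-\xi_1)\\
-\epsilon+3\xi_3+3\epsilon(S(\B\xi)-\xi_2)\\
-2+3\xi_1-3\xi_2\end{bmatrix}.
\]
Let $s_k$ be the increment of $\sat\xi_k$. It lies between $0$ and $\Delta_k$,
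and $|s_k|\le2$. The left side of \eqref{eq:squad} is $3\epsilon\cd Z$, where
\[
Z=\Delta_1(s_1-\Delta_1)+\Delta_2(s_2-\Delta_2)+\Delta_1s_2+\Delta_2s_1 .
\]
If $\Delta_1\Delta_2\le0$, then $Z\le0$. Otherwise we may assume by symmetry that
$\Delta_1\ge\Delta_2>0$, and then
\begin{gather*}
Z\le(\Delta_1-s_1)(s_2-\Delta_1)+s_1s_2+\Delta_2s_1\le4\Delta_2,\\
h_{\B M}(\B\Delta)\ge|\Delta_1|+|\Delta_2|-|\Delta_1-\Delta_2|=2\Delta_2 .
\end{gather*}
Thus $\B f\in\C F$. At $(\B x_1,\B x_2,\B x_3)=(\B i_1,\B 0,-\B i_2)$, the
Filippov set allows the values $[1\ \ 3\epsilon-1\ \ 1]\T$ for
$\sign(\B x_{12})$ and $[3\epsilon-1\ \ 1\ \ {-1}]\T$ for $\sign(\B x_{23})$,
because $\B x_{12}$ and $\B x_{23}$ vary independently. Their images under $\Gd$
are $[\epsilon\ \ 2\epsilon\ \ 1]\T$ and $[2\epsilon\ \ \epsilon\ \ {-1}]\T$.
Substitution in \eqref{eq:network} shows that this non-synchronous state is an
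equilibrium. Since $\cd^\circ<4/(3\epsilon)$, our sufficient gain is within a
factor $8$ of the best possible one on the path.

%======================================================================
\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:prelim} and \ref{sec:cuts} collect the tools, from which
Theorem~\ref{thm:suff} follows in Section~\ref{sec:proofsuff}. In
Section~\ref{sec:traps} we show how to turn an approximate equilibrium of a
scalar network into a desynchronizing set of \eqref{eq:network}. This is used to
prove Theorem~\ref{thm:nec} in Section~\ref{sec:proofnec}. We write
$\B G\triangleq\B P\Gd$.

\subsection{Preliminary lemmas}\label{sec:prelim}

The first lemma is the standard fact that lets us disregard sliding motions.

\begin{lem}\label{lem:filippov}
Let $\C O\subseteq\RR^{nN}$ be open, let $U\in C^1(\C O)$, and let $\omega$ be
continuous on $\C O$. Suppose $\nabla U\T\B X(\cdot\,;t)\le\omega$ on $\C O$ for
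all $t$ in an interval. Then every solution satisfies
$\frac{\mathrm d}{\mathrm dt}U(\bar{\B x}(t))\le\omega(\bar{\B x}(t))$ for almost
all $t$ in that interval with $\bar{\B x}(t)\in\C O$.
\end{lem}
\begin{proof}
Fix $\bar{\B x}\in\C O$, $t$ and $\eta>0$. By continuity of $\nabla U$ and
$\omega$, and local boundedness of $\B X$, the values of $\B X(\cdot\,;t)$ near
$\bar{\B x}$ lie in the half-space
$\{\B v:\nabla U(\bar{\B x})\T\B v\le\omega(\bar{\B x})+\eta\}$. Being closed and
convex, this half-space contains the Filippov set at $\bar{\B x}$. Let
$\eta\to0$ and use the chain rule.
\end{proof}

Part (i) of the next lemma is a row-by-row version of
\cite[Lemmas 9 and 10]{source}.

\begin{lem}\label{lem:forms}
Let $\B A\in\RR^{n\times n}$.
\begin{enumerate}[(i)]
\item $\sum_k\ell_k^-(\B A)|\xi_k|\le h_{\B A}(\B\xi)
\le\sum_k\ell_k^+(\B A)|\xi_k|$ for all $\B\xi$.
\item If $\mu_\infty^-(\B A)<0$, then $h_{\B A}(\B z)<0$ for some unit vector
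$\B z$ with no zero entry.
\item If $\B z$ has no zero entry, there is $C>0$ such that
$\big|h_{\B A}(s\B z+\B w)-|s|\,h_{\B A}(\B z)\big|\le C\norm{\B w}$ for all
$s\in\RR$ and $\B w\in\RR^n$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The diagonal terms of $h_{\B A}(\B\xi)$ are $A_{kk}|\xi_k|$, and the others
satisfy $|\xi_kA_{kl}\sign(\xi_l)|\le|A_{kl}||\xi_k|$.

(ii) Take $k$ with $\ell_k^-(\B A)<0$. Choose $\B\sigma\in\{\pm1\}^n$ with
$\sigma_k=1$ and $A_{kl}\sigma_l=-|A_{kl}|$ for $l\ne k$. For $\eta>0$ we have
$\sign(\B i_k+\eta\B\sigma)=\B\sigma$, so
$h_{\B A}(\B i_k+\eta\B\sigma)\to\ell_k^-(\B A)$ as $\eta\downarrow0$. Take
$\eta$ small and normalize.

(iii) If $\norm{\B w}<|s|\min_k|z_k|$, then
$\sign(s\B z+\B w)=\sign(s)\sign(\B z)$, and the left side equals
$|\B w\T\B A\sign(\B z)|$. Otherwise $|s|$ is at most a constant times
$\norm{\B w}$, and so is the modulus of each of the two terms.
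\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonempty}]
The last two conditions are equivalent by Lemma~\ref{lem:forms}(i)--(ii). If they
hold, $\B\xi\mapsto\B P^{-1}\B Q\B\xi$ belongs to $\C F$. Conversely, let
$\B f\in\C F$ and $\B z\in\RR^n$, and put
$\phi(s)=\B z\T[\B P\B f(s\B z;0)-s\B Q\B z]$. By \eqref{eq:squad},
$\phi(s)-\phi(s')\le h_{\B M}(\B z)$ whenever $s>s'$. Splitting $[0,1]$ into $k$
intervals gives $\phi(1)-\phi(0)\le k\,h_{\B M}(\B z)$ for every $k$. Hence
$h_{\B M}(\B z)\ge0$.
\end{proof}

Finally, let $\B f\in\C F$ and $U=\sum_i\B x_i\T\B P\B x_i$. Inequality
\eqref{eq:squad} with $\B\xi_2=\B 0$ gives $\nabla U\T\B X\le C(1+U)$ on each
bounded time interval, for some $C$. By Lemma~\ref{lem:filippov}, no solution
escapes in finite time.

\subsection{Total variation of a graph}\label{sec:cuts}

For $\B y\in\RR^N$, define
\[
J(\B y)\triangleq\sum_{i<j}a^{\mathrm d}_{ij}|y_i-y_j|,\qquad
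J_0(\B y)\triangleq\frac1N\sum_{i<j}|y_i-y_j| .
\]

\begin{lem}\label{lem:cuts}
\begin{enumerate}[(i)]
\item $J\ge2\delta J_0$. Moreover, $J_0(\B y)\ge\sqrt{(N-1)/N}\,\norm{\B y}$ if
$\B 1\T\B y=0$.
\item $J(\B y)\ge2\delta\B\chi\T\B y$ for all $\B y$, with equality when
$\B y=s\B\chi$, $s\ge0$.
\item There is a non-constant $\B v\in\RR^N$ such that $J(\B y)=\B v\T\B y$ for
all $\B y$ near $\B v$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We use the level-set formula \cite{llr,tv}. For $\min_iy_i\le s<\max_iy_i$,
let $\C S_s=\{i:y_i>s\}$. The set of levels that separate $i$ from $j$ has length
$|y_i-y_j|$, so
\[
J(\B y)=\int b(\C S_s)\,\mathrm ds,\qquad
J_0(\B y)=\int\norm{\B\chi_{\C S_s}}^2\,\mathrm ds .
\]
The first claim follows from $b(\C S)\ge2\delta\norm{\B\chi_{\C S}}^2$. If
$\B 1\T\B y=0$, then $\B y=\int\B\chi_{\C S_s}\,\mathrm ds$. The second claim
follows from $\norm{\B\chi_{\C S}}\ge\sqrt{(N-1)/N}$ and the triangle inequality.

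(ii) If $\C S$ is the sparsest cut, then
$J_0(\B y)\ge\frac1N\sum_{i\in\C S,\,j\notin\C S}(y_i-y_j)=\B\chi\T\B y$. Also
$J(\B\chi)=b(\C S)=2\delta\norm{\B\chi}^2$.

(iii) We have $J(\B y)=\max_{\B v\in\C Z}\B v\T\B y$, where $\C Z$ is the finite
set of vectors $\sum_{i<j}\pm a^{\mathrm d}_{ij}(\B i_i-\B i_j)$. Let
$\B v\in\C Z$ have maximal norm. It is nonzero and has zero sum, so it is
non-constant. By Cauchy--Schwarz, $\B u\T\B v<\B v\T\B v$ for every other
$\B u\in\C Z$. Hence $\B v$ remains the maximizer for $\B y$ near $\B v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}\label{sec:proofsuff}

Let $V=E^2/2$, whose gradient with respect to $\B x_i$ is $\B P\B e_i$. In
\cite{source}, \eqref{eq:squad} is applied to each agent and the average state.
We apply it to each pair of agents instead, through the identity
\[
\sum_i\B e_i\T\B v_i=\frac1N\sum_{i<j}\B x_{ij}\T(\B v_i-\B v_j),
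\]
valid for all $\B v_1,\dots,\B v_N\in\RR^n$. Use it with
$\B v_i=\B P\B f(\B x_i;t)$, apply \eqref{eq:squad}, and use it again with
$\B v_i=\B Q\B e_i$. Since the weights are symmetric, we obtain
$\nabla V\T\B X\le-W_1-W_2$, where
\begin{equation}\label{eq:W}
W_1\triangleq\bar{\B e}\T(c\B L\otimes\B P\B\Gamma-\B I\otimes\B Q)\bar{\B e},
\qquad
W_2\triangleq\sum_{i<j}\Big[\cd a^{\mathrm d}_{ij}h_{\B G}(\B x_{ij})
-\frac1Nh_{\B M}(\B x_{ij})\Big].
\end{equation}

Write $\bar{\B e}=\sum_{i\ge2}\B u_i\otimes\B\xi_i$, where the $\B u_i$ are
orthonormal eigenvectors of $\B L$ orthogonal to $\B 1$. Then
\[
W_1=\sum_{i\ge2}\B\xi_i\T(c\lambda_i\B P\B\Gamma-\B Q)\B\xi_i
\ge\alpha\sum_{i\ge2}\B\xi_i\T\B P\B\xi_i=\alpha E^2 .
\]

Since $\beta\ge0$ and $\ell_k^+(\B M)\ge0$, we have $\cd\ell_k^-(\B G)\ge0$ for
all $k$. Lemmas~\ref{lem:forms}(i) and \ref{lem:cuts}(i) therefore give
\begin{align*}
W_2&\ge\sum_k\big[\cd\ell_k^-(\B G)J(\B e^k)-\ell_k^+(\B M)J_0(\B e^k)\big]\\
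&\ge\sum_k\big[2\delta\cd\ell_k^-(\B G)-\ell_k^+(\B M)\big]J_0(\B e^k)
\ \ge\ \beta\sum_k\sqrt{P_{kk}}\,\norm{\B e^k}\ \ge\ \beta E .
\end{align*}
The last step is the triangle inequality for
$\bar{\B e}=\sum_k\B e^k\otimes\B i_k$, in the norm defined by
$\B I\otimes\B P$.

By Lemma~\ref{lem:filippov}, $\dot V\le-\alpha E^2-\beta E$ almost everywhere,
which gives \eqref{eq:decay}. In particular $\dot V\le-2\alpha V$, so $V$ stays
at zero once it vanishes. As long as $E>0$, integration gives
$e^{\alpha t}E(t)\le E(0)-\beta\int_0^te^{\alpha s}\,\mathrm ds$. Statements
(a)--(c) follow. \qed

\subsection{Traps}\label{sec:traps}

Let $\vartheta\triangleq\frac12\sqrt{\lambda_{\min}(\B P)/\lambda_{\max}(\B P)}$.
From here on, $\B f$ is autonomous.

\begin{defn}[Trap]
A \emph{trap} is a closed ball in $\RR^{nN}$, with centre $\bar{\B x}^\circ$ and
radius $r>0$, that contains no synchronous state and is such that, for some
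$\zeta>0$,
\begin{equation}\label{eq:trap}
\bar{\B d}\T(\B I\otimes\B P)\B X(\bar{\B x}^\circ+\bar{\B d})\le-\zeta
\qquad\text{whenever }\vartheta r<\norm{\bar{\B d}}<r .
\end{equation}
\end{defn}

A trap remains a trap if $\B X$ is perturbed by a term that is uniformly small
enough on the ball. It also contains a desynchronizing set. To see this, let
$U=\frac12\bar{\B d}\T(\B I\otimes\B P)\bar{\B d}$. The boundary of the ellipsoid
$\{U\le\lambda_{\min}(\B P)r^2/4\}$ lies in the open shell of \eqref{eq:trap}.
There $U$ decreases along every solution, by Lemma~\ref{lem:filippov}. So no
solution leaves the ellipsoid.

The next lemma builds an agent that contracts strongly towards a line and has
prescribed drifts $p_i$ at prescribed points $y_i^\circ$ of that line.

\begin{lem}[Construction of traps]\label{lem:trap}
Let $\B z$ be a unit vector with no zero entry, and set
\[
m=h_{\B M}(\B z),\qquad g=h_{\B G}(\B z),\qquad
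\B H=(\B z\T\B Q\B z)\B I-c\,(\B z\T\B P\B\Gamma\B z)\B L .
\]
Suppose that a non-constant $\B y^\circ\in\RR^N$, a vector $\B p\in\RR^N$ and a
number $\tau>0$ satisfy:
\begin{enumerate}[(i)]
\item $p_i=p_j$ if $y_i^\circ=y_j^\circ$, and $p_i-p_j+3\tau\le m$ if
$y_i^\circ>y_j^\circ$;
\item for all sufficiently small $\B y\in\RR^N$,
\[
\B y\T(\B p+\B H\B y^\circ)-\cd g\,[J(\B y^\circ+\B y)-J(\B y^\circ)]
\le\tfrac14\vartheta\tau\norm{\B y}.
\]
\end{enumerate}
Then \eqref{eq:network} has a trap for some globally Lipschitz, piecewise-affine
$\B f\in\C F$.
\end{lem}
\begin{proof}
Let $0<r<\gap(\B y^\circ)/2$ and $\Lambda=\tau/r$. Define a continuous function
$\psi:\RR\to\RR$ by
\[
\psi(s)=p_i-\Lambda(s-y_i^\circ)\qquad\text{for }|s-y_i^\circ|\le r,
\]
letting it be affine between consecutive intervals and constant on the two
remaining half-lines. By (i) it is well defined. Define $\B f$ by
\begin{equation}\label{eq:f}
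\B P\B f(\B\xi)=\B Q\B\xi+\psi(\B z\T\B\xi)\B z-K(\B I-\B z\B z\T)\B\xi .
\end{equation}
We shall take first $r$ small and then $K$ large.

\emph{Step 1: the trap.} Let $\B x_i^\circ=y_i^\circ\B z$. Since
$2r<\gap(\B y^\circ)$, the closed ball of radius $r$ about $\bar{\B x}^\circ$
contains no synchronous state. For a point of this ball, write
$\B d_i=\B x_i-\B x_i^\circ=y_i\B z+\B w_i$ with $\B z\T\B w_i=0$, so that
$\norm{\bar{\B d}}^2=\norm{\B y}^2+\norm{\bar{\B w}}^2$. We split the left side
of \eqref{eq:trap} into three parts. The constants in $O(\cdot)$ do not depend on
$r$ or $K$.

The last two terms of \eqref{eq:f} contribute exactly
\[
\B y\T\B p-\Lambda\norm{\B y}^2-K\norm{\bar{\B w}}^2 .
\]
The first term of \eqref{eq:f} and the diffusive layer contribute
\[
\bar{\B d}\T(\B I\otimes\B Q-c\B L\otimes\B P\B\Gamma)
(\bar{\B x}^\circ+\bar{\B d})
=\B y\T\B H\B y^\circ+O(\norm{\bar{\B w}})+O(\norm{\bar{\B d}}^2).
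\]
The discontinuous layer contributes
$-\cd\sum_{i<j}a^{\mathrm d}_{ij}\B d_{ij}\T\B G\sign(\B x_{ij})$. For small $r$,
every pair satisfies
\[
\B d_{ij}\T\B G\sign(\B x_{ij})
=g\big(|y_i^\circ-y_j^\circ+y_i-y_j|-|y_i^\circ-y_j^\circ|\big)
+O(\norm{\bar{\B w}}).
\]
If $y_i^\circ\ne y_j^\circ$, this holds because
$\sign(\B x_{ij})=\sign(y_i^\circ-y_j^\circ)\sign(\B z)$ on the ball. If
$y_i^\circ=y_j^\circ$, then $\B x_{ij}=\B d_{ij}$, and it is
Lemma~\ref{lem:forms}(iii). So this layer contributes
$-\cd g[J(\B y^\circ+\B y)-J(\B y^\circ)]+O(\norm{\bar{\B w}})$.

Adding the three parts and using (ii), we find that for all small $r$ the left
side of \eqref{eq:trap} is at most
\begin{equation}\label{eq:bound}
\tfrac14\vartheta\tau\norm{\bar{\B d}}-\Lambda\norm{\B y}^2
-K\norm{\bar{\B w}}^2+C\norm{\bar{\B w}}+C\norm{\bar{\B d}}^2,
\end{equation}
with $C$ independent of $r$ and $K$. Fix such an $r$ with $\Lambda\ge4C$, and let
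$K\ge2\Lambda$. For $\norm{\bar{\B d}}>\vartheta r$, the first and the last term
of \eqref{eq:bound} are each at most $\Lambda\norm{\bar{\B d}}^2/4$. Also
$C\norm{\bar{\B w}}-\frac K2\norm{\bar{\B w}}^2\le C^2/(2K)$. Hence
\eqref{eq:bound} is at most $-\Lambda\vartheta^2r^2/2+C^2/(2K)$, which is
negative for large $K$.

\emph{Step 2: membership in $\C F$.} We claim that
\begin{equation}\label{eq:psi}
\psi(s)-\psi(s')\le\max\{m-\tau,0\}\qquad\text{for }s\ge s' .
\end{equation}
As $\psi$ is piecewise affine and constant on the two half-lines, it suffices to
check this at pairs of breakpoints. For two endpoints of the same interval the
difference is at most $0$. For endpoints of the intervals about
$y_i^\circ>y_j^\circ$ it is at most $p_i-p_j+2\tau\le m-\tau$. This proves the
claim.

Write $\B\Delta=\B\xi_1-\B\xi_2=s\B z+\B w$ with $\B z\T\B w=0$, and let
$D=s[\psi(\B z\T\B\xi_1)-\psi(\B z\T\B\xi_2)]$. Then \eqref{eq:squad} reads
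\[
D\le K\norm{\B w}^2+h_{\B M}(\B\Delta).
\]
Let $C'$ be the constant of Lemma~\ref{lem:forms}(iii) for $\B M$, and recall
that $h_{\B M}\ge0$. If $C'\norm{\B w}\le\tau|s|$, then
$h_{\B M}(\B\Delta)\ge\max\{m-\tau,0\}|s|\ge D$, by \eqref{eq:psi}. Otherwise,
with $L_\psi$ the Lipschitz constant of $\psi$, we have
$D\le L_\psi s^2\le L_\psi(C'/\tau)^2\norm{\B w}^2$. It therefore suffices to
take also $K\ge L_\psi(C'/\tau)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:proofnec}

\subsubsection{An agent for each subcritical network}

We verify the hypotheses of Lemma~\ref{lem:trap}, using its notation. Recall that
$m\ge0$. A weak diffusive layer gives a trap far from synchrony, where the
discontinuous layer is negligible. A weak discontinuous layer gives a trap close
to synchrony, where diffusion is negligible.

\emph{Case 1: $\alpha<0$.} There are $i\ge2$ and a unit vector $\B z$ with
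$\nu\triangleq\B z\T(\B Q-c\lambda_i\B P\B\Gamma)\B z>0$. By continuity we may
assume that $\B z$ has no zero entry. Let $\B u\perp\B 1$ be an eigenvector of
$\B L$ for $\lambda_i$, so that $\B H\B u=\nu\B u$. For $\rho>0$, take
\[
\B y^\circ=\rho\B u,\qquad\B p=-\nu\rho\B u,\qquad
\tau=\nu\rho\gap(\B u)/3 .
\]
Then (i) holds and $\B p+\B H\B y^\circ=\B 0$. Since $J$ is globally Lipschitz,
(ii) holds for large $\rho$.

In the other two cases $\mu_\infty^-(2\delta\cd\B G-\B M)<0$.
Lemma~\ref{lem:forms}(ii) then gives a unit vector $\B z$ with no zero entry and
$2\delta\cd g<m$.

\emph{Case 2: $\cd g\ge0$.} For $\rho>0$, take
\[
\B y^\circ=\rho\B\chi,\qquad\B p=2\delta\cd g\,\B\chi,\qquad
\tau=(m-2\delta\cd g)/3 .
\]
The two values of $\B\chi$ differ by $1$, so (i) holds. By
Lemma~\ref{lem:cuts}(ii),
$J(\B y^\circ+\B y)-J(\B y^\circ)\ge2\delta\B\chi\T\B y$. The left side of (ii)
is thus at most $\rho\norm{\B H\B\chi}\norm{\B y}$, and (ii) holds for small
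$\rho$.

\emph{Case 3: $\cd g<0$.} With $\B v$ as in Lemma~\ref{lem:cuts}(iii) and
$\rho>0$, take
\[
\B y^\circ=\rho\B v,\qquad\B p=\cd g\,\B v,\qquad
\tau=\cd|g|\gap(\B v)/3 .
\]
Again (i) holds. By homogeneity of $J$, we have
$J(\B y^\circ+\B y)-J(\B y^\circ)=\B v\T\B y$ for small $\B y$. The left side of
(ii) then equals $\rho\,\B y\T\B H\B v$, and (ii) holds for small $\rho$. This
proves part (a).

\subsubsection{One agent for all subcritical networks}

Let $\mu\triangleq\mu_2(\B Q)>0$. We select countably many of the agents just
built and place them in distant regions of the state space.

\emph{Step 1: countably many agents suffice.} For fixed $N$, the subcritical
choices of weights, inner coupling matrices and gains form a subset $\Theta_N$ of
a Euclidean space. For $\theta\in\Theta_N$, take the field and the trap
constructed above, and subtract $\eta\B P^{-1}\B\xi$ from the field, with
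$0<\eta\le\mu$. For small $\eta$ the trap persists, and the new field lies in
$\C F(\B P,\B Q-\eta\B I,\B M)$.

The coupling terms depend continuously on $\theta$, uniformly on bounded sets of
states. So the same ball is a trap for this field at all parameters near
$\theta$. By the Lindel\"of property, countably many such neighbourhoods cover
$\Theta_N$. Taking the union over $N$, we obtain globally Lipschitz,
piecewise-affine fields
\[
\B f_j\in\C F(\B P,\B Q-\eta_j\B I,\B M),\qquad 0<\eta_j\le\mu,\qquad j\ge1,
\]
and radii $R_j>0$ with the following property. For every subcritical choice there
is $j$ such that the network with agent $\B f_j$ has a trap on which
$\norm{\B x_i}\le R_j$ for all $i$.

\emph{Step 2: a common background.} Let
$\B f_0(\B\xi)=\B P^{-1}(\sym\B Q-\mu\B I)\B\xi$, and let $\B z_0$ be an
eigenvector of $\sym\B Q$ for $\mu$. Then $\B f_0$ is invariant under
translations along $\B z_0$, and
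\begin{equation}\label{eq:f0}
\B\Delta\T\B P[\B f_0(\B\xi_1)-\B f_0(\B\xi_2)]
=\B\Delta\T\B Q\B\Delta-\mu\norm{\B\Delta}^2 .
\end{equation}
In particular $\B f_0\in\C F(\B P,\B Q-\eta_j\B I,\B M)$ for every $j$.

We join $\B f_j$ to $\B f_0$ with a logarithmic cut-off, a standard device in
analysis. Choose $C_j>0$ such that
$\norm{\B P(\B f_j-\B f_0)(\B\xi)}\le C_j(1+\norm{\B\xi})$ for all $\B\xi$. Let
$\varphi_j(\B\xi)$ be the projection onto $[0,1]$ of
\[
1-\frac{\eta_j}{C_j}\ln\frac{1+\norm{\B\xi}}{1+R_j}.
\]
It equals $1$ for $\norm{\B\xi}\le R_j$, and its support is a closed ball. Put
$\B g_j=\varphi_j(\B f_j-\B f_0)$.

We claim that $\B f_0+\B g_j\in\C F(\B P,\B Q,\B M)$. As \eqref{eq:squad} is
symmetric in its two points, assume $\norm{\B\xi_2}\le\norm{\B\xi_1}$. The
increment of $\B f_0+\B g_j$ is
\begin{multline*}
\varphi_j(\B\xi_1)[\B f_j(\B\xi_1)-\B f_j(\B\xi_2)]
+(1-\varphi_j(\B\xi_1))[\B f_0(\B\xi_1)-\B f_0(\B\xi_2)]\\
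+[\varphi_j(\B\xi_1)-\varphi_j(\B\xi_2)](\B f_j-\B f_0)(\B\xi_2).
\end{multline*}
Multiply on the left by $\B\Delta\T\B P$. The first two terms together give at
most $\B\Delta\T\B Q\B\Delta-\eta_j\norm{\B\Delta}^2+h_{\B M}(\B\Delta)$. The
third gives at most $\eta_j\norm{\B\Delta}^2$, because
\[
|\varphi_j(\B\xi_1)-\varphi_j(\B\xi_2)|
\le\frac{\eta_j}{C_j}\ln\frac{1+\norm{\B\xi_1}}{1+\norm{\B\xi_2}}
\le\frac{\eta_j}{C_j}\,\frac{\norm{\B\Delta}}{1+\norm{\B\xi_2}} .
\]
This proves the claim.

\emph{Step 3: gluing.} Let $\kappa_j=\max_{\B\xi}\norm{\B P\B g_j(\B\xi)}$.
Choose numbers $s_j$ recursively so that, for $j\ne l$, the balls
$\C B_j=s_j\B z_0+\operatorname{supp}\varphi_j$ and $\C B_l$ are at distance at
least $1+(\kappa_j+\kappa_l)/\mu$. Define
\[
\B f_\star(\B\xi)\triangleq\B f_0(\B\xi)+\sum_{j\ge1}\B g_j(\B\xi-s_j\B z_0).
\]
The sum is locally finite, so $\B f_\star$ is locally Lipschitz and piecewise
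smooth.

We check \eqref{eq:squad}. If $\B\xi_1\in\C B_j$ and $\B\xi_2\in\C B_l$ with
$j\ne l$, then by \eqref{eq:f0} its left side is at most
\[
\B\Delta\T\B Q\B\Delta-\mu\norm{\B\Delta}^2+(\kappa_j+\kappa_l)\norm{\B\Delta}
\le\B\Delta\T\B Q\B\Delta .
\]
In all other cases there is $j$ such that $\B f_\star$ agrees at both points with
$(\B f_0+\B g_j)(\,\cdot-s_j\B z_0)$, and Step 2 applies. Thus
$\B f_\star\in\C F(\B P,\B Q,\B M)$.

Finally, $\B f_\star(s_j\B z_0+\B\xi)=\B f_j(\B\xi)$ for $\norm{\B\xi}\le R_j$,
and the coupling depends only on differences of states. So each trap of Step 1,
translated by $\B 1\otimes s_j\B z_0$, is a trap for $\B f_\star$. This proves
part (b). \qed

%======================================================================
\section{Conclusions}

On undirected graphs, $\sigma$-QUAD agents synchronize with at most half of the
discontinuous gain required in \cite{source}, and in finite time above the new
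threshold. When $\B M$ or $\B P\Gd$ is diagonal, neither threshold in
\eqref{eq:new} can be lowered for the class, on any graph. If also
$\mu_2(\B Q)>0$, one agent shows this for all networks at once. In the diagonal
case, smaller gains can therefore be certified only by using more information on
the agent than the triple $(\B P,\B Q,\B M)$.

We have not classified the case in which both gains are critical, nor found the
exact discontinuous threshold when neither $\B M$ nor $\B P\Gd$ is diagonal.
Directed layers are also outside our results. They are likely to need a different
approach, since there the sign protocol can fail even for undisturbed integrators
on a strongly connected graph \cite{li}.

\begin{thebibliography}{99}

\bibitem{belykh} V.~N. Belykh, I.~V. Belykh, and M.~Hasler. Connection graph
stability method for synchronized coupled chaotic systems. \emph{Physica D},
195:159--187, 2004.

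\bibitem{tv} W.~Ben-Ameur, P.~Bianchi, and J.~Jakubowicz. Robust consensus in
distributed networks using total variation. arXiv:1309.7264, 2013.

\bibitem{coombes} S.~Coombes and R.~Thul. Synchrony in networks of coupled
non-smooth dynamical systems: extending the master stability function.
\emph{European J. Appl. Math.}, 27:904--922, 2016.

\bibitem{source} M.~Coraggio, P.~DeLellis, and M.~di Bernardo. Convergence and
synchronization in networks of piecewise-smooth systems via distributed
discontinuous coupling. \emph{Automatica}, 129:109596, 2021. arXiv:1905.05863.

\bibitem{hetero} M.~Coraggio, P.~DeLellis, and M.~di Bernardo. Distributed
discontinuous coupling for convergence in networks of heterogeneous nonlinear
systems. arXiv:2003.10348, 2020.

\bibitem{letter} M.~Coraggio, P.~DeLellis, S.~J. Hogan, and M.~di Bernardo.
Synchronization of networks of piecewise-smooth systems. \emph{IEEE Control
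Syst. Lett.}, 2(4):653--658, 2018.

\bibitem{cortes} J.~Cort\'es. Finite-time convergent gradient flows with
applications to network consensus. \emph{Automatica}, 42(11):1993--2000, 2006.

\bibitem{bounded} P.~DeLellis, M.~di Bernardo, and D.~Liuzza. Convergence and
synchronization in heterogeneous networks of smooth and piecewise smooth systems.
\emph{Automatica}, 56:1--11, 2015.

\bibitem{quad} P.~DeLellis, M.~di Bernardo, and G.~Russo. On QUAD, Lipschitz, and
contracting vector fields for consensus and synchronization of networks.
\emph{IEEE Trans. Circuits Syst. I}, 58(3):576--583, 2011.

\bibitem{desmet} F.~De Smet and D.~Aeyels. Clustering in a network of
non-identical and mutually interacting agents. \emph{Proc. R. Soc. A},
465:745--768, 2009.

\bibitem{dieci} L.~Dieci and C.~Elia. Master stability function for piecewise
smooth Filippov networks. \emph{Automatica}, 152:110939, 2023.

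\bibitem{filippov} A.~F. Filippov. \emph{Differential Equations with
Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{li} M.~Li, H.~Wang, and D.~Li. From control to opinion dynamics: signum
consensus protocol on arbitrary weighted directed graphs. arXiv:2509.06080, 2025.

\bibitem{llr} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and
some of its algorithmic applications. \emph{Combinatorica}, 15:215--245, 1995.

\end{thebibliography}
\end{document}
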